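\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Exa}[Lem]{Example}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\hd}{\widehat d}
\newcommand{\oX}{\overline X}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[The inverse draw-down problem]{The inverse draw-down problem for spectrally negative Markov processes: recovering the dynamics and the stopping rule from the law of the running maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Upward passage and barrier dividends for a spectrally negative Markov process, stopped at a generalized draw-down time, are governed by an excursion rate $\nu_q$ evaluated along the draw-down curve. Knowing this rate amounts to knowing the one-dimensional laws of the stopped running maximum. We ask how much of the model these laws determine.

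We answer this for Hunt processes on the line that have no positive jumps and can reach every higher level, stopped when they fall to a continuous nondecreasing function of their maximum. The laws of the maximum from a single starting point $x_0$ determine the law of the stopped path, from every higher starting point, for as long as it stays above $x_0$. The stopping rule need not be known. Among processes that can move up and down arbitrarily fast, an arbitrarily short time interval $[0,t_0)$ suffices, and the stopping level is recovered as well, wherever it exceeds $x_0$.

No smoothness or spatial homogeneity is assumed. The main step is a local theorem of Borg--Marchenko type, with a sharp observation time. We also prove that convergence in law of the maxima forces weak convergence of the processes killed on leaving an interval above $x_0$ and above the stopping levels, countably many lower endpoints excepted.
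\end{abstract}
\maketitle
\tableofcontents

\section{A brief review of direct and inverse first passage problems}\label{s:rev}

{\bf Draw-down times and the rate $\nu_q$}. Let $X$ be a Markov process without positive jumps, $\oX$ its running maximum, and $T_y$ its passage time above $y$. A generalized draw-down, or Az\'ema--Yor, time $\tau$ stops $X$ when it falls to a level $\hd(\oX)$ set by the current maximum \cite{AY,Leh}. Ruin times and the classic draw-down times of \cite{Tay} are special cases. The unified theory of \cite{LLZ,ALL} rests on the formula
\begin{equation}\label{nu}
\Psi_q(x,y):=E_x\big[e^{-qT_y};T_y<\tau\big]=\exp\Big(-\int_x^y\nu_q(z,\hd(z))\,dz\Big),
\end{equation}
proved there under a differentiability assumption. Avram and Goreac \cite{AG} express the value of the dividends paid at a barrier $b$ as
\begin{equation}\label{div}
V_q^b(x)=\frac{\Psi_q(x,b)}{\nu_q(b,\hd(b))},
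\end{equation}
and optimize it over $b$ and $\hd$. They take $\nu_q$, rather than the two-variable scale function $W_q$, as the basic characteristic of the process.

{\bf The inverse problem}. This choice raises the question of how much $\nu_q$ knows about the process. Formulas \eqref{nu} and \eqref{div} involve it only along one curve. The information used is the law, at each fixed time, of the stopped maximum started from one point.

This looks like very little. The maximum records neither the depth of an excursion nor any jump. The deep excursions are censored, by a rule which the observer may not know. Moreover, the stopped process is in general not Markovian, and $\Psi_q(\cdot,y)$ is not an eigenfunction of the generator of $X$.

{\bf Earlier work}. The closest result is due to Vidmar \cite{Vid}. He asks whether the unstopped passage laws between all pairs of levels determine a Markov process. Using the eigenfunction property, he proves that they do when they are those of a L\'evy, self-similar or continuous-state branching process with one-sided jumps. Within the L\'evy class, a process is determined by the law of its maximum \cite{CD,Kw}. For the reconstruction of diffusions from exit data see \cite{BC,NV}, and for the recovery of the initial law of a given diffusion see \cite{Rog,Yam}.

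Our model for a \emph{local} result is Simon's local Borg--Marchenko theorem \cite{Sim}. It says that the Weyl function of a Schr\"odinger operator, known up to an exponentially small error, determines the potential on a corresponding interval. Our operators, however, are nonlocal and not self-adjoint, and their order may vary from point to point.

{\bf Results}. We consider Hunt processes without positive jumps which can reach every higher level, and continuous nondecreasing $\hd$. The data are the laws of the stopped maximum from one point $x_0$.
\begin{enumerate}
\item Let $x_0\le a<b$ and $\hd(b)<a$. The dynamics in $(a,b)$ are determined once the observation time exceeds the least time needed to climb from $x_0$ to $b$ and then again from $a$ to $b$ (Theorem \ref{t:loc}). This time cannot be reduced in general.
\item The data for all times determine the law of the stopped path above $x_0$, even if $\hd$ is unknown. Among processes that can move both ways arbitrarily fast, any interval $[0,t_0)$ suffices, and it also determines $\max(\hd,x_0)$ (Theorem \ref{t:main}).
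\item The dynamics in intervals above $x_0$ and the stopping levels depend continuously on the data, in the sense of Theorem \ref{t:cont}.
\end{enumerate}

{\bf Method}. We show that the scale function solves a linear equation whose kernel is the observed $\Psi_q$. Everything that happens below a level $a$, including the stopping, enters only through a multiple of $\Psi_q(a,\cdot)$ in an algebra of Laplace transforms. We then show that this unknown term does not affect the solution above $a$. This is a Markovian analogue of the theorem on bounded moments \cite{MR}.

The idea of comparing an entire function of $q$ with a resolvent comes from Bennewitz's proof \cite{Ben} of Simon's theorem. The resolvent formula and power series for scale functions are due, in the Markov setting, to Noba and Yamato \cite{Noba,NY}. We reprove them in a form that needs no reference measure.

{\bf Contents}. Section \ref{s:mod} defines the models and the data. Section \ref{s:lin} derives the linear equation, and Section \ref{s:mom} proves that its solution is unique. Section \ref{s:inv} solves the inverse problem, and Section \ref{s:cont} proves the continuity theorem. Section \ref{s:back} returns to dividends and to the homogeneous case, and gives counterexamples.

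\section{Generalized draw-down stopping: the models and the data}\label{s:mod}

Let $\zeta\le\infty$ be the lifetime of $X$. Functions vanish at the cemetery, $\inf\emptyset=\infty$, and
\[
T_y=\inf\{t\in[0,\zeta):X_t\ge y\},\qquad T_{c,-}=\inf\{t\in[0,\zeta):X_t\le c\}.
\]

\begin{Ass}\label{A}
$X$ is a Hunt process on $\R$ with no positive jumps, and $P_x(T_y<\infty)>0$ for all $x<y$.
\end{Ass}

Any open interval may replace $\R$, by a change of variable. Since there are no positive jumps, $\oX$ is continuous, higher levels are reached without overshoot, and the paths are lower semicontinuous on $[0,\zeta)$.

\begin{Def}
A {\bf model} is a pair $(X,d)$, where $X$ satisfies Assumption \ref{A}, $d:\R\to(0,\infty]$ is continuous, and $\hd(s)=s-d(s)$ is nondecreasing. Its {\bf draw-down time} and {\bf stopped maximum} are
\[
\tau=\inf\{t\in[0,\zeta):X_t\le\hd(\oX_t)\}\wedge\zeta,\qquad M_t=\sup\{X_s:s\le t,\ s<\tau\}.
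\]
\end{Def}

\begin{Exa}
A constant $d$ gives the classic draw-down time. If $\hd$ is constant above the starting point, $\tau$ is a ruin time. The choice $d\equiv\infty$ means no stopping.
\end{Exa}

For $x\le y$ and $q\ge0$, define $\Psi_q(x,y)$ by the expectation in \eqref{nu}. We do not assume that the density $\nu_q$ exists. Put also
\[
\psi^c_q(x,y)=E_x\big[e^{-qT_y};T_y<T_{c,-}\big].
\]
The strong Markov property gives, for $x\le y\le z$,
\begin{equation}\label{mult}
\Psi_q(x,z)=\Psi_q(x,y)\Psi_q(y,z),\qquad \psi^c_q(x,z)=\psi^c_q(x,y)\psi^c_q(y,z).
\end{equation}

\begin{Lem}\label{l:basic}
Every model has the following properties.
\begin{enumerate}
\item[(a)] For $x\le y$, the map $z\mapsto T_z$ is $P_x$-a.s.\ continuous at $y$.
\item[(b)] If $\hd(x)\le c<a\le y\le x$, then $\Psi_1(c,a)<1$ and
\[
1-\psi_1^c(y,x)\le\frac{1-\Psi_1(y,x)}{1-\Psi_1(c,a)}.
\]
\item[(c)] $\Psi_q(x,y)$ is positive and continuous on $\{x\le y\}$, and so is $\psi_q^c(x,y)$ on $\{c<x\le y\}$.
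\item[(d)] $\Psi_0(x,y)=P_x(M_\infty\ge y)$, and for $q>0$
\[
\Psi_q(x,y)=\int_0^\infty qe^{-qt}P_x(M_t\ge y)\,dt.
\]
\item[(e)] If $c<z<b$ and $p=\Psi_1(c,b)$, then $E_z[T_b\wedge T_{c,-}\wedge\zeta]\le\frac2p\log\frac2p$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Left continuity follows from quasi-left-continuity. Let $S=\lim_{z\downarrow y}T_z$. Under $P_y$, $S$ is finite with positive probability. In that case $X_S=y$, and the path exceeds $y$ immediately after $S$. The strong Markov property at $S$ gives $P_y(S=0)=1$, and right continuity follows. (This argument is also in \cite{Vid}.)

(b) We have $\Psi_1(c,a)<1$ because $T_a>0$ under $P_c$. Start now from $y$. On $\{T_{c,-}<T_x<\tau\}$, the path is at $c$ at some first time not earlier than $T_{c,-}$. The path restarted at that time has a smaller maximum than the original one, so it reaches $a$ before its own draw-down time. Hence
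\[
\Psi_1(y,x)\le\psi_1^c(y,x)+\big(1-\psi^c_1(y,x)\big)\Psi_1(c,a),
\]
which is the claim.

(c) When $d\equiv\infty$, $\Psi_1$ is positive by assumption and continuous by (a) and \eqref{mult}. Applying (b) to that model, we get $\psi_1^c(y,x)\to1$ as $x-y\to0$, uniformly on compact subsets of $(c,\infty)$. The same holds for $\psi_q^c\ge(\psi_1^c)^{\max(q,1)}$. It holds locally uniformly for $\Psi_q$ in any model, because $\Psi_q(y,x)\ge\psi_q^c(y,x)$ when $\hd(x)\le c$. Now use \eqref{mult}.

(d) For $y'<y$,
\[
\{T_y\le t,\,T_y<\tau\}\subset\{M_t\ge y\}\subset\{T_{y'}\le t,\,T_{y'}<\tau\}.
\]
Take $t=\infty$, or integrate in $t$, and use (c).

(e) For $t=\log(2/p)$ we have $P_z(T_b\le t)\ge P_c(T_b\le t)\ge p-e^{-t}=p/2$. Apply the Markov property at the multiples of $t$.
\end{proof}

\begin{Def}
The {\bf least climbing time} from $x$ to $y\ge x$ is
\[
\theta(x,y)=\inf\{t:P_x(T_y\le t,\,T_y<\tau)>0\}=-\lim_{q\to\infty}q^{-1}\log\Psi_q(x,y).
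\]
We call $X$ {\bf fast} if, for all nonempty open intervals $A\subset J$, all $x\in J$ and all $\e>0$, it has positive $P_x$-probability of entering $A$ before time $\e$ and before leaving $J$.
\end{Def}

The function $\theta$ is finite, and it is additive by \eqref{mult}. For a fast process it vanishes on short intervals, hence everywhere. Regular diffusions and spectrally negative L\'evy processes of unbounded variation are fast. A Cram\'er--Lundberg process with premium rate $p$ is not, and has $\theta(x,y)=(y-x)/p$.

\section{A linear equation linking the draw-down data to the scale function}\label{s:lin}

In this section and the next, we fix a model and real numbers
\[
c<a<b,\qquad\text{with }\hd(b)\le c.
\]
We write $\psi_q=\psi^c_q$.

\subsection{The scale kernel}
Let $\cB$ be the space of bounded Borel functions on $(-\infty,b]$ that vanish on $(-\infty,a]$, with the supremum norm. Put
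\[
R_q^{u,x}f(z)=E_z\int_0^{T_x\wedge T_{u,-}}e^{-qt}f(X_t)\,dt.
\]
For $f\in\cB$ and $q\ge0$, set $W_qf(x)=0$ if $x\le a$, and
\[
W_qf(x)=\int W_q(x,dy)f(y):=\frac{R_q^{c,x}f(a)}{\psi_q(a,x)},\qquad a<x\le b.
\]
Write $W=W_0$. In the L\'evy case, $W_q(x,dy)$ has the classic scale function at $x-y$ as its density.

By Lemma \ref{l:basic}(a),(c),(e), $W_qf$ is a continuous element of $\cB$. The definition shows that $W(x,\cdot)$ is carried by $(a,x)$ and is \emph{nondecreasing in $x$} as a measure. Let $m<\infty$ be the mass of $W(b,\cdot)$.

\begin{Lem}\label{l:W}
\begin{enumerate}
\item[(a)] For $f\in\cB$, $a<x\le b$ and $z\le x$,
\begin{equation}\label{res}
R_q^{c,x}f(z)=\psi_q(z,x)W_qf(x)-W_qf(z).
\end{equation}
\item[(b)] As operators on $\cB$, $W_q=\sum_{k\ge0}q^kW^{k+1}$, and $\|W^k\|\le m^k/k!$.
\item[(c)] If $a\le u<z\le b$ and $f\in\cB$ vanishes on $(-\infty,u]$, then
\begin{equation}\label{resu}
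R_q^{u,b}f(z)=\psi^u_q(z,b)W_qf(b)-W_qf(z).
\end{equation}
\item[(d)] Let $a\le u<v<z\le b$. If $f\ge0$ is continuous, vanishes off $(u,v)$ and is not identically zero, then $W_qf(b)>0$ and
\begin{equation}\label{sand}
\psi_q^v(z,b)\le\frac{W_qf(z)}{W_qf(b)}\le\psi_q^u(z,b).
\end{equation}
Moreover, $\psi_q^v(z,b)\uparrow\psi_q^u(z,b)$ as $v\downarrow u$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) For $z\ge a$, divide the identity
\[
R_q^{c,x}f(a)=R_q^{c,z}f(a)+\psi_q(a,z)R_q^{c,x}f(z)
\]
by $\psi_q(a,z)$. For $z<a$, use $R_q^{c,x}f(z)=\psi_q(z,a)R_q^{c,x}f(a)$.

(b) Write $R_q=R_q^{c,x}$. The Markov property gives $R_0f-R_qf=qR_0R_qf$ and
\begin{equation}\label{eig}
\psi_0(\cdot,x)-\psi_q(\cdot,x)=qR_0[\psi_q(\cdot,x)].
\end{equation}
Evaluate the first identity at $a$, and insert \eqref{res} and \eqref{eig}:
\begin{multline*}
\psi_0(a,x)Wf(x)-\psi_q(a,x)W_qf(x)\\
=(\psi_0-\psi_q)(a,x)W_qf(x)-q\psi_0(a,x)WW_qf(x).
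\end{multline*}
Thus $W_q=W+qWW_q$. Since $W(x,dy)\le\one_{\{y<x\}}W(b,dy)$, we have $\|W^k\|\le m^k/k!$. Iteration gives the series.

(c) Since $W_qf=0$ on $(-\infty,u]$, \eqref{res} gives $R_q^{c,b}f=\psi_q(\cdot,b)W_qf(b)$ there. By the strong Markov property at $T_{u,-}$,
\[
R_q^{c,b}f(z)-R_q^{u,b}f(z)=\big(\psi_q(z,b)-\psi_q^u(z,b)\big)W_qf(b).
\]
Subtract this from \eqref{res}.

(d) Started from $a$, the process has positive probability of reaching $\{f>0\}$ before $T_{c,-}$. It then spends a positive time there, so $W_qf(b)>0$. By (c), $R_q^{u,b}f\le\psi_q^u(\cdot,b)W_qf(b)$. Started from $z$, the process does not meet $\{f>0\}$ before $T_{v,-}$. The strong Markov property at that time gives
\[
0\le R_q^{u,b}f(z)\le\big(\psi_q^u(z,b)-\psi_q^v(z,b)\big)W_qf(b).
\]
With \eqref{resu}, this is \eqref{sand}. The last claim holds because a lower semicontinuous path attains its minimum on $[0,T_b]$.
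\end{proof}

\subsection{Separating the effect of the stopping rule}
Let $\cL$ be the set of functions
\[
H(q)=\int_{[0,\infty)}e^{-qt}h(dt),\quad q>1,\qquad\text{with }\|H\|:=\int e^{-t}|h|(dt)<\infty,
\]
where $h$ is a signed Radon measure. This is a unital Banach algebra which contains $1/q$, and $|H(q)|\le\|H\|$. By vague compactness, every bounded sequence in $\cL$ has a subsequence that converges pointwise to an element of $\cL$.

\begin{Lem}\label{l:cmp}
Let $a<x\le b$. For $a\le y\le x$,
\begin{equation}\label{cmp}
\Psi_q(y,x)=\psi_q(y,x)+\eta_{y,x}(q)\psi_q(a,x),
\end{equation}
where $\eta_{y,x}\in\cL$ is the transform of a positive measure depending measurably on $y$, and
\[
\|\eta_{y,x}\|\le\frac{1-\psi_1(y,x)}{\psi_1(a,b)}.
\]
Moreover, $K_x(q):=\Psi_q(a,x)/\psi_q(a,x)$ is an invertible element of $\cL$. We have $\|K_x^{-1}\|\le2^N$ if $[a,b]$ can be cut into $N$ intervals $[u,v]$ with $1-\psi_1(u,v)\le\psi_1(a,b)/2$.
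\end{Lem}

\begin{proof}
Let $S_1<S_2<\cdots$ be the times at which the successive upcrossings from $(-\infty,c]$ to $a$ are completed, so that $X_{S_k}=a$. No draw-down can occur while $X>c$ and $\oX\le b$.

We classify the paths in $\{T_x<\tau\}$ by the number $k$ of upcrossings before $T_x$, which is finite. The case $k=0$ is the event $\{T_x<T_{c,-}\}$. The case $k\ge1$ occurs exactly when $S_k<T_x\wedge\tau$ and the path restarted at $S_k$ reaches $x$ before $(-\infty,c]$. This gives \eqref{cmp}, with
\[
\eta_{y,x}(q)=\sum_{k\ge1}E_y\big[e^{-qS_k};S_k<T_x\wedge\tau\big].
\]
Putting $q=1$ in \eqref{cmp} gives the bound on the norm.

For $a\le u<v\le b$, \eqref{cmp} and \eqref{mult} yield
\[
\Psi_q(u,v)/\psi_q(u,v)=1+\eta_{u,v}(q)\psi_q(a,u).
\]
If $1-\psi_1(u,v)\le\psi_1(a,b)/2$, the last term has norm at most $1/2$. The right side then has an inverse of norm at most $2$. A partition into such intervals exists by Lemma \ref{l:basic}(c), and $K_x$ is a product of at most $N$ such factors.
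\end{proof}

\begin{Pro}\label{p:lin}
For each $x\in(a,b]$ there is $H_x\in\cL$ such that
\begin{equation}\label{lin}
\int_{(a,x]}\Psi_q(y,x)\,W(x,dy)=\frac1q+\Psi_q(a,x)H_x(q),\qquad q>1.
\end{equation}
\end{Pro}

\begin{proof}
Evaluate \eqref{eig} at $a$, and split the occupation measure into its parts on $(a,x)$ and $(c,a]$. On the second part, $\psi_q(y,x)=\psi_q(y,a)\psi_q(a,x)$. Therefore
\[
\int\psi_q(y,x)W(x,dy)=\frac1q-\frac{\psi_q(a,x)}{\psi_0(a,x)}\Big(\frac1q+L_x(q)\Big),
\]
where $L_x(q)=R_0^{c,x}[\one_{(c,a]}\psi_q(\cdot,a)](a)$. This function is in $\cL$, with norm at most $R_0^{c,b}1(a)$. By Lemma \ref{l:cmp}, \eqref{lin} holds with
\begin{equation}\label{H}
H_x=K_x^{-1}\Big(\int\eta_{y,x}\,W(x,dy)-\frac{1/q+L_x}{\psi_0(a,x)}\Big).\qedhere
\end{equation}
\end{proof}

\begin{Rem}
For an unstopped L\'evy process, $\Psi_q(y,x)=e^{-\Phi_q(x-y)}$, where $\Phi_q$ is the right inverse of the Laplace exponent. Then \eqref{lin} is a truncation of the familiar identity $\int_0^\infty e^{-\Phi_qz}W(z)\,dz=1/q$.
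\end{Rem}

\section{A theorem on bounded moments for spectrally negative Markov processes}\label{s:mom}

The series in Lemma \ref{l:W}(b) extends $W_q$ to an entire function of exponential type. The monotonicity of $W(x,\cdot)$ in $x$ gives a much better bound on the negative axis.

\begin{Lem}\label{l:neg}
$\limsup_{s\to+\infty}s^{-1}\log\|W_{-s}\|\le0$.
\end{Lem}

\begin{proof}
We first isolate the part of $W$ that survives at the diagonal. For given $n$, let $y_i=a+i2^{-n}(b-a)$, and let $\kappa_n$ be the measure equal to $W(y_{i+1},\cdot)$ on each $[y_i,y_{i+1})$. The $\kappa_n$ decrease to a measure $\kappa$, and the mass $\e_n$ of $\kappa_n-\kappa$ tends to $0$.

We have $\kappa\le\kappa_n\le W(x,\cdot)$ on $(a,y_i)$ whenever $y_i\le x$. Hence $\kappa\le W(x,\cdot)$ on $(a,x)$. In particular $\kappa$ has no atoms, because $W(x,\{y\})\to W(y,\{y\})=0$ as $x\downarrow y$. Write
\[
W=I+D,\qquad If(x)=\int_{(a,x)}f\,d\kappa,
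\]
so that $D$ is a positive kernel.

For $s>0$ and bounded $g$, the bounded solution of $w+sIw=g$ is
\[
w(x)=g(x)-s\int_{(a,x)}e^{-s\kappa((y,x))}g(y)\,\kappa(dy).
\]
It satisfies $|w(x)|\le2\sup_{z\le x}|g(z)|$, whatever the value of $s$.

Take $\|f\|\le1$ and $w=W_{-s}f$, so that $w+sIw=Wf-sDw$. Put $\overline w(x)=\sup_{z\le x}|w(z)|$. For $z\le y_{i+1}$, the measure $D(z,\cdot)$ has mass at most $m$ and is dominated by $\kappa_n-\kappa$ on $[y_i,y_{i+1})$. Hence, for $y_i\le x\le y_{i+1}$,
\[
\overline w(x)\le2m\big(1+s\overline w(y_i)\big)+2s\int_{[y_i,x)}\overline w\,d(\kappa_n-\kappa).
\]
Gronwall's inequality gives
\[
\overline w(y_{i+1})\le2m\big(1+s\overline w(y_i)\big)\exp\big(2s(\kappa_n-\kappa)([y_i,y_{i+1}))\big).
\]
Starting from $\overline w(a)=0$, we obtain $\|W_{-s}\|\le p_n(s)e^{2s\e_n}$ for some polynomial $p_n$. Let $s\to\infty$, and then $n\to\infty$.
\end{proof}

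\begin{Lem}\label{l:ent}
Let $U$ be an entire function of exponential type such that $\limsup_{s\to+\infty}s^{-1}\log|U(-s)|\le0$. Suppose that, for some $\e>0$ and some bounded measurable $g$,
\[
U(q)=\int_0^\e e^{-qt}g(t)\,dt+O(e^{-\e q})\qquad\text{as }q\to+\infty.
\]
Then $U\equiv0$.
\end{Lem}

\begin{proof}
If $F(q)=\sum a_kq^k/k!$ has exponential type, its Borel transform $BF(w)=\sum a_kw^{-k-1}$ is analytic for large $|w|$. It equals $\int_0^\infty e^{-qw}F(q)\,dq$ when $\operatorname{Re}w$ is large, and $-\int_0^\infty e^{sw}F(-s)\,ds$ when $-\operatorname{Re}w$ is large; see \cite[\S5.3]{Boas}. Suppose that $F(q)=O(e^{\gamma q+\delta|q|})$ on the real line for every $\delta>0$. These two integrals then extend $BF$ analytically to the complement of a compact segment of the line $\operatorname{Re}w=\gamma$.

This applies to $U$ with $\gamma=0$. It also applies to
\[
U_1(q)=U(q)-\int_0^\e e^{-qt}g(t)\,dt
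\]
with $\gamma=-\e$. For large $|w|$,
\[
BU(w)-BU_1(w)=\int_0^\e\frac{g(t)}{w+t}\,dt.
\]
The union of $[-\e,0]$ and the two vertical segments has a connected complement, so the identity holds throughout that complement. The left side is analytic across $(-\e,0)$. By the Stieltjes inversion formula, $g=0$ a.e.\ on $(0,\e)$.

Thus $U=U_1$, and $BU$ is analytic off each of two disjoint segments. It is therefore entire. It vanishes at infinity, so $U\equiv0$.
\end{proof}

\begin{Pro}\label{p:mom}
Let $a<x\le b$, and let $\mu$ be a finite signed measure on $(a,x]$. Suppose that, for some $H\in\cL$ and $\e>0$,
\[
\int\Psi_q(y,x)\,\mu(dy)=\Psi_q(a,x)\big(H(q)+O(e^{-\e q})\big)\qquad\text{as }q\to+\infty.
\]
Then $\mu=0$. In particular, $W(x,\cdot)$ is the only finite signed measure on $(a,x]$ that satisfies \eqref{lin} for some $H_x\in\cL$.
\end{Pro}

\begin{proof}
By Lemma \ref{l:cmp},
\[
A(q):=\frac1{\psi_q(a,x)}\int\psi_q(y,x)\,\mu(dy)=\widetilde H(q)+O(e^{-\e q}),
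\]
where $\widetilde H=K_xH-\int\eta_{y,x}\,\mu(dy)\in\cL$.

Let $f$ be continuous with compact support in $(a,x)$, and put $U(q)=\int W_qf\,d\mu$. This function is entire of exponential type, and Lemma \ref{l:neg} bounds it on the negative axis. For $q>1$, \eqref{res} gives
\begin{equation}\label{U}
U(q)=A(q)R_q^{c,x}f(a)-\int R_q^{c,x}f(y)\,\mu(dy).
\end{equation}
Each $R_q^{c,x}f(y)$ is the Laplace transform of a function bounded by $\|f\|$. Hence
\[
U(q)=\int_0^\infty e^{-qt}g(t)\,dt+O(e^{-\e q}),
\]
with $e^{-t}g(t)$ bounded. The integral over $(\e,\infty)$ is also $O(e^{-\e q})$. By Lemma \ref{l:ent}, $U\equiv0$.

Multiply \eqref{U} by $q$ and let $q\to\infty$. By right continuity of the paths, $qR_q^{c,x}f\to f$ boundedly on $[a,x]$. Since $A$ stays bounded and $f(a)=0$, we get $\int f\,d\mu=0$. So $\mu$ is carried by $\{x\}$. The hypothesis now gives $\mu(\{x\})=O(\Psi_q(a,x))$, which tends to $0$.
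\end{proof}

\section{Solving the inverse draw-down problem}\label{s:inv}

Consider two models $(X,d)$ and $(X^*,d^*)$. A star marks the objects of the second one. For $t_0\in(0,\infty]$ and $b\in(x_0,\infty]$, say that the models {\bf have the same data up to time $t_0$ and level $b$} if, when both start from $x_0$,
\[
M_t\wedge b\ \text{ and }\ M_t^*\wedge b\ \text{ have the same law for each }t<t_0.
\]
Lemma \ref{l:basic}(d) then gives $|\Psi_q(x_0,y)-\Psi^*_q(x_0,y)|\le e^{-qt_0}$ for $q>0$ and $x_0\le y\le b$. By \eqref{mult},
\[
\Psi_q(x_0,y)(\Psi_q-\Psi_q^*)(y,x)=(\Psi_q-\Psi_q^*)(x_0,x)-\Psi_q^*(y,x)(\Psi_q-\Psi_q^*)(x_0,y).
\]
Consequently, for finite $x$ with $x_0\le y\le x\le b$,
\begin{equation}\label{err}
|\Psi_q(y,x)-\Psi_q^*(y,x)|\le\frac{2e^{-qt_0}}{\Psi_q(x_0,x)}.
\end{equation}
The data will be used only through this inequality.

\subsection{Recovering the dynamics in an interval}
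Suppose that $x_0\le a<b<\infty$, that $\hd(b)$ and $\hd^*(b)$ are smaller than $a$, and that $t_0>\theta(x_0,b)+\theta(a,b)$. Choose a real $c<a$ above both $\hd(b)$ and $\hd^*(b)$, and form the kernels $W$ and $W^*$.

Fix $x\in(a,b]$ and let $\mu=W(x,\cdot)-W^*(x,\cdot)$. Subtract the two versions of \eqref{lin}, and use \eqref{err} to replace $\Psi^*$ by $\Psi$. This gives
\[
\frac1{\Psi_q(a,x)}\int\Psi_q(y,x)\,\mu(dy)=H_x(q)-H_x^*(q)+O\Big(\frac{e^{-qt_0}}{\Psi_q(x_0,b)\Psi_q(a,b)}\Big).
\]
By the definition of $\theta$, the error is $O(e^{-\e q})$ for some $\e>0$. Proposition \ref{p:mom} shows that $\mu=0$.

Thus $W=W^*$, and $W_q=W_q^*$ by Lemma \ref{l:W}(b). Part (d) of that lemma, with $u=a$ and $v\downarrow a$, shows that $\psi_q^a(\cdot,b)$ is the same for both processes. By part (c), so is $R_q^{a,b}$.

The process killed at $T_{a,-}$ and stopped at $T_b$ is a right-continuous Markov process on $(a,b]$. Its resolvent is $R_q^{a,b}f+q^{-1}f(b)\psi_q^a(\cdot,b)$, and this determines its law. We have obtained the following result.

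\begin{Thm}\label{t:loc}
Let $x_0\le a<b<\infty$ and $\max(\hd(b),\hd^*(b))<a$. Suppose that the two models have the same data up to level $b$ and up to a time
\[
t_0>\theta(x_0,b)+\theta(a,b).
\]
Then $X$ and $X^*$, killed at $T_{a,-}$ and stopped at $T_b$, have the same law from every starting point in $(a,b)$.
\end{Thm}

\subsection{Recovering the stopped process and the stopping rule}

\begin{Thm}\label{t:main}
Let $(X,d)$ and $(X^*,d^*)$ be two models. Suppose that, from one starting point $x_0$, the variables $M_t$ and $M_t^*$ have the same law for each $t<t_0$. Assume that
\begin{enumerate}
\item[(i)] $t_0=\infty$, or
\item[(ii)] $t_0>0$ is arbitrary and both processes are fast.
\end{enumerate}
Then, from every starting point $x>x_0$, the paths
\[
(X_t,\ t<\tau\wedge T_{x_0,-})\qquad\text{and}\qquad(X^*_t,\ t<\tau^*\wedge T^*_{x_0,-})
\]
have the same law. In case (ii), we also have $\max(\hd,x_0)=\max(\hd^*,x_0)$ on $[x_0,\infty)$.
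\end{Thm}

\begin{proof}
Let $g=\max(\hd,\hd^*,x_0)$ and $\sigma=\inf\{t:X_t\le g(\oX_t)\}\wedge\zeta$. Define $\sigma^*$ from $X^*$, with the same $g$.

\emph{Step 1: the processes agree until $\sigma$.} Fix $b>x$, a partition $x=s_0<\dots<s_N=b$, and $\delta>0$. Put $a_i=g(s_{i+1})+\delta$. If $\delta$ and the mesh are small, then $a_i<s_i$ for all $i$. In both cases (i) and (ii), Theorem \ref{t:loc} applies to each interval $(a_i,s_{i+1})$.

Stop $X$ at $T_b$, and kill it if it falls to $(-\infty,a_i]$ during $[T_{s_i},T_{s_{i+1}})$ for some $i$. Do the same with $X^*$. By the strong Markov property at the times $T_{s_i}$, the two resulting processes have the same law.

Let $\delta$ and the mesh tend to $0$. The killing level tends uniformly to $g(\oX)$, from above. On $\{t\wedge T_b<\sigma\}$, the lower semicontinuous function $X-g(\oX)$ has a positive minimum on $[0,t\wedge T_b]$. So the indicators of survival up to time $t$ converge. It follows that $X$ and $X^*$, killed at $\sigma$ and $\sigma^*$ and stopped at level $b$, have the same law. Here $b$ is arbitrary.

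\emph{Step 2: comparing the two rules.} It remains to prove that $\sigma=\tau\wedge T_{x_0,-}$ a.s.; the starred statement follows by symmetry. Consider the open set
\[
O=\{s>x_0:\hd^*(s)>\max(\hd(s),x_0)\}.
\]
If $[u,v]\subset O$, then $g=\hd^*$ on $[u,v]$. By Step 1, $E_u[e^{-qT_v};T_v<\sigma]=\Psi_q^*(u,v)$. Since $\sigma\le\tau$, \eqref{err} gives
\begin{equation}\label{gap}
E_u\big[e^{-qT_v};\sigma<T_v<\tau\big]=\Psi_q(u,v)-\Psi_q^*(u,v)\le\frac{2e^{-qt_0}}{\Psi_q(x_0,v)}.
\end{equation}

\emph{Case (i).} Here \eqref{gap} says that $P_u(\sigma<T_v<\tau)=0$. On $\{\sigma<T_v\wedge\tau\}$, write $z=X_\sigma$ and $s=\oX_\sigma$, so that $z>\hd(s)$. The conditional probability of $\{T_v<\tau\}$ is then at least $\psi_0^c(z,s)\Psi_0(s,v)>0$, for any $c\in(\hd(s),z)$. Hence
\begin{equation}\label{null}
P_u(\sigma<T_v\wedge\tau)=0.
\end{equation}
Now start from $x$ and suppose that $\sigma<\tau\wedge T_{x_0,-}$. Then $\oX_\sigma\in O$. So $T_u\le\sigma<T_v$ for some $[u,v]\subset O\cap[x,\infty)$ with endpoints in $\mathbb Q\cup\{x\}$. By \eqref{null} and the strong Markov property at $T_u$, this has probability zero.

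\emph{Case (ii).} Since $\theta\equiv0$, letting $q\to\infty$ in \eqref{gap} gives
\[
P_u(\sigma<T_v<\tau,\ T_v<t_0)=0.
\]
Suppose that $O\ne\emptyset$. Choose $[u,v]\subset O$ so short that $\ell:=\max(\hd(v),x_0)<g(u)$. Let $A$ be an open interval with closure in $(\ell,g(u))$.

Since $X$ is fast, it has positive $P_u$-probability of entering $A$ before time $t_0/2$ without leaving $(\ell,v)$. From there, it has positive probability of reaching $v$ in less than $t_0/2$ without leaving $(\ell,\infty)$. On this event $\sigma<T_v<\tau$ and $T_v<t_0$, a contradiction.

So $O=\emptyset$. By symmetry, $g=\max(\hd,x_0)=\max(\hd^*,x_0)$ on $[x_0,\infty)$, and both assertions follow.
\end{proof}

\begin{Rem}
The work \cite{AG} is motivated by rules that use the maximum as well as the position. Theorem \ref{t:main} shows that such a rule cannot be traded for a change of dynamics. If $X$ is fast and $\max(\hd,x_0)$ is not constant, then no fast process with a fixed ruin level has the same data, even on a short time interval.
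\end{Rem}

\section{A continuity theorem: convergence of the maxima implies convergence of the processes}\label{s:cont}

A superscript $[n]$ marks the objects of the $n$th model in a sequence.

\begin{Thm}\label{t:cont}
Let $(X^{[n]},d^{[n]})$ and $(X,d)$ be models. Suppose that, from the starting point $x_0$, $M_t^{[n]}$ converges in law to $M_t$ in $[x_0,\infty]$ for each $t\in[0,\infty)$. Let $x_0\le c<b$, with $\hd(b)\le c$ and $\hd^{[n]}(b)\le c$ for all $n$.

Then, for all $u\in(c,b)$ outside a countable set and all starting points in $(u,b)$, the process $X^{[n]}$ killed on leaving $(u,b)$ converges in law to $X$ killed on leaving $(u,b)$. Convergence holds in the Skorokhod space of the one-point compactification of $(u,b)$.
\end{Thm}

\begin{proof}
Let $q>0$. By Lemma \ref{l:basic}(d), $\Psi_q^{[n]}(x_0,\cdot)$ is the tail function of $M^{[n]}$ at an independent exponential time. Since $\Psi_q(x_0,\cdot)$ is continuous and positive, we get $\Psi^{[n]}_q(y,x)\to\Psi_q(y,x)$ uniformly on $x_0\le y\le x\le b$.

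\emph{Step 1: the scale kernels.} Fix $a\in(c,u)$. By Lemma \ref{l:basic}(b),
\[
\lim_{\delta\to0}\limsup_n\ \sup\{1-\psi_1^{[n]}(y,x):a\le y\le x\le b,\ x-y\le\delta\}=0.
\]
So $\psi_1^{[n]}(a,b)$ is bounded away from zero, and the integer $N$ of Lemma \ref{l:cmp} can be chosen independently of $n$. Lemma \ref{l:basic}(e) bounds the mean exit times from $(c,b)$. Therefore the masses $m^{[n]}$ are bounded, and by \eqref{H} so are the norms $\|H_x^{[n]}\|$.

Fix $x\in(a,b]$. Every subsequence has a further subsequence along which $W^{[n]}(x,\cdot)$ converges weakly on $[a,x]$ to some $\mu$, and $H_x^{[n]}$ converges pointwise to an element of $\cL$. Pass to the limit in \eqref{lin}. An atom of $\mu$ at $a$ only changes that element of $\cL$ by a constant. By Proposition \ref{p:mom}, $\mu=W(x,\cdot)$ on $(a,x]$.

Thus $W^{[n]}f\to Wf$ pointwise for continuous $f\in\cB$. For $f\ge0$ these functions are nondecreasing and the limit is continuous, so the convergence is uniform. By Lemma \ref{l:W}(b), $W_q^{[n]}f\to W_qf$ uniformly as well.

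\emph{Step 2: the resolvents.} For $a<u'<u<u''<z<b$, \eqref{sand} gives
\[
\psi_q^{u''}(z,b)\le\liminf_n\psi_q^{u,[n]}(z,b)\le\limsup_n\psi_q^{u,[n]}(z,b)\le\psi_q^{u'}(z,b).
\]
We exclude the countably many $u$ for which
\[
P_z\Big(T_b<\infty,\ \min_{t\le T_b}X_t=u\Big)>0\quad\text{for some rational }z.
\]
Then $\psi_q^{u,[n]}(z,b)\to\psi_q^u(z,b)$ for rational $z\in(u,b)$. By monotonicity in $z$, the convergence is locally uniform on $(u,b)$. By \eqref{resu}, the killed resolvents of any $f\in C_c(u,b)$ converge locally uniformly to the continuous function $R_q^{u,b}f$.

\emph{Step 3: the processes.} Let $Q_t^{[n]}$ and $Q_t$ be the killed semigroups. We claim that, for $f\in C_c(u,b)$,
\begin{equation}\label{equi}
\lim_{h\to0}\limsup_n\sup_{t\le h}\|Q_t^{[n]}f-f\|=0.
\end{equation}
Take $0<\delta<\e<u-c$ such that $f$ vanishes within $2\e$ of $u$ and of $b$. For $z\in(u,b)$, let $z'=(z+\delta)\wedge b$ and $\Gamma=\{T_{z'}<T_{z-\e,-}\}$. Lemma \ref{l:basic}(b) gives
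\[
P_z^{[n]}(\Gamma^c)\le\frac{1-\Psi_1^{[n]}(z,z')}{1-\Psi_1^{[n]}(z-\e,z)}.
\]
If $z'<b$, we also have $P_z^{[n]}(\Gamma,\,T_{z'}\le h)\le e\,\Psi_{1/h}^{[n]}(z,z+\delta)$. Outside these events, the value of $f$ along the killed path stays within $\sup_{|y-y'|\le\e}|f(y)-f(y')|$ of $f(z)$ up to time $h$. Let $n\to\infty$, then $h\to0$ using Dini's theorem, then $\delta\to0$, and finally $\e\to0$. This proves \eqref{equi}.

Let $z_n\to z\in(u,b)$. By \eqref{equi}, the bounded functions $t\mapsto Q_t^{[n]}f(z_n)$ are asymptotically equicontinuous. By Step 2, their Laplace transforms converge to that of the right-continuous function $t\mapsto Q_tf(z)$. Hence they converge to it at every $t$. So $Q_tf$ is continuous, and $Q^{[n]}_tf\to Q_tf$ locally uniformly.

For $f_1\in C_c(u,b)$, it follows that $f_1Q_t^{[n]}f$ converges uniformly to $f_1Q_tf\in C_c(u,b)$. Induction gives convergence of the finite-dimensional laws.

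Finally, consider the increment of $f$ along the killed path over a time $h$ following a stopping time. Its mean square is at most
\[
\|Q_h^{[n]}f^2-f^2\|+2\|f\|\,\|Q_h^{[n]}f-f\|.
\]
By \eqref{equi} and Aldous's criterion \cite{Ald}, these real-valued processes are tight. The state space is compact, and $C_c(u,b)$ and the constants span a dense subspace of its continuous functions. The killed processes are therefore tight \cite[Theorem 3.9.1]{EK}.
\end{proof}

\section{Back to dividends and to the homogeneous case}\label{s:back}

\subsection{Other forms of the data}
On $\{M_\infty<\infty\}$, let $G=\sup_{y<M_\infty}T_y$. This is the time of the peak that precedes the draw-down.

\begin{Cor}
The equality of laws in Theorem \ref{t:main} holds if the two models share any one of the following.
\begin{enumerate}
\item The $P_{x_0}$-law of $(G,M_\infty)$ on $\{M_\infty<\infty\}$, provided that the law of $M_\infty$ charges every open interval in $(x_0,\infty)$.
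\item The $P_x$-laws of $(\tau,M_\infty)$ for all $x\ge x_0$, provided that $P_x(\tau<\infty)>0$ for these $x$.
\item The dividend values $V_q^b(x_0)$ for all $b>x_0$ and $q>0$, provided that \eqref{nu} and \eqref{div} hold in both models with $\nu_q>0$.
\end{enumerate}
\end{Cor}

\begin{proof}
It is enough to recover $\Psi_q(x_0,\cdot)$, since \eqref{err} then holds with $t_0=\infty$.

(1) For $x_0\le y<y'$, the strong Markov property and Lemma \ref{l:basic}(d) give
\[
E_{x_0}\big[e^{-qT_y};y\le M_\infty<y'\big]=\frac{\Psi_q(x_0,y)}{\Psi_0(x_0,y)}\,P_{x_0}(y\le M_\infty<y').
\]
The law of $M_\infty$ has no finite atoms. Refining dyadic partitions, we find that $E_{x_0}[e^{-qG}\mid M_\infty]=(\Psi_q/\Psi_0)(x_0,M_\infty)$ on $\{M_\infty<\infty\}$. This determines the continuous function $\Psi_q/\Psi_0$, and $\Psi_0$ is the tail function of $M_\infty$.

(2) Use $E_{x_0}[e^{-q\tau};M_\infty\ge y]=\Psi_q(x_0,y)E_y[e^{-q\tau}]$.

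(3) By \eqref{nu} and \eqref{div}, $1/\Psi_q(x_0,y)=1+\int_{x_0}^y db/V_q^b(x_0)$.
\end{proof}

Under the condition in (1), a single distribution on the plane determines the drift, volatility and jumps in the draw-down region above $x_0$.

For a L\'evy process with a classic draw-down time, the rate $\nu_q(z,\hd(z))$ does not depend on $z$. Here is a converse.

\begin{Cor}
Suppose that, for every $q>0$, $\Psi_q(x,y)$ depends only on $y-x$. Then the $P_x$-law of $(X_t-x,\ t<\tau)$ does not depend on $x$. If $X$ is also fast, then $d$ is constant.
\end{Cor}

\begin{proof}
The models $(X,d)$ and $(X+h,d(\cdot-h))$ have the same $\Psi_q$. Apply Theorem \ref{t:main} and let $x_0\to-\infty$.
\end{proof}

\subsection{What the data cannot determine}

\begin{Exa}[The observation time is sharp]
Let $x_0\le a<b$, $0<3\e<b-a$ and $d=d^*\equiv\infty$. Both processes drift upwards at unit speed, and jump at rate $1$ while they are in $(b-\e,b)$. The process $X$ jumps to $a+\e$, and $X^*$ jumps to $a+2\e$. Then $\theta(x,y)=y-x$, and the dynamics in $(a,b)$ differ.

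Couple the first jumps. They occur after time $b-\e-x_0$, and both maxima then stay constant for a time at least $b-a-3\e$. The data therefore agree up to time $\theta(x_0,b)+\theta(a,b)-4\e$.
\end{Exa}

\begin{Exa}[The region is sharp]
Let $X$ be a Brownian motion, with $\hd=x_0-1$ on $[x_0,\infty)$. Let $F$ be an increasing homeomorphism of $\R$ which is the identity outside $(x_0-1,x_0)$. From $x_0$, the processes $X$ and $F(X)$ have the same stopped maximum. So the killing at $T_{x_0,-}$ cannot be dropped from Theorem \ref{t:main}.

Some condition is also needed to recover $d$, since a pure upward drift never draws down.
\end{Exa}

\begin{Rem}
We have not characterized the functions $\Psi_q$ that arise from a model, and Theorem \ref{t:cont} gives no rate. We also do not know whether the law of $(\tau,M_\infty)$ from one starting point is sufficient.
\end{Rem}

\end{document}
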